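\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=2.3cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Effective Dimension and Convergence Rates for Norm Minimization\\ in Convex Vector Optimization}
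\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For convex vector optimization with $q$ objectives, the norm-minimization outer approximation algorithm is known to have Hausdorff error $O(k^{-2/(q-1)})$ after $k$ cuts in each $\ell_p$ norm with $1<p<\infty$. We improve the exponent. The same algorithm, under the same hypotheses and in any norm, has error $O(k^{-2/d})$ for an effective dimension $d\le\min\{n,q-1\}$, where $n$ is the number of decision variables. The number $d$ is at most the number of variables that enter nonlinearly. For semialgebraic problems it is also at most the dimension of the Pareto front. There is no logarithmic loss, and the objectives need not be differentiable or Lipschitz. A matching lower bound identifies the exact rate for every strongly convex semialgebraic problem. The proof moves the packing argument from the objective space to the space of nonlinear variables, where a volume product estimate counts the cuts.
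\end{abstract}

\section{Introduction}\label{sec:intro}

A standard way to solve a convex vector optimization problem (CVOP) is to enclose a compact slice $A\subset\R^q$ of its upper image in polytopes $P_0\supseteq P_1\supseteq\cdots$. The algorithm of Ararat, Ulus and Umer \cite{AUU22,AUU24} projects the worst vertex of $P_k$ onto $A$ and cuts at the projection. Its performance is measured by the decay of the Hausdorff distance $\delta_H(P_k,A)$.

For the Euclidean norm, the bound
\begin{equation}\label{eq:old}
\delta_H(P_k,A)=O\bigl(k^{-2/(q-1)}\bigr)
\end{equation}
is due to \cite{AUU24}. The main theorem of Alshahrani \cite{Alp}, which is our starting point, gives \eqref{eq:old} for all $\ell_p$ norms with $1<p<\infty$.

Spherical Pareto fronts show that no better exponent can be stated in terms of $q$ alone. Such a front, however, requires at least $q-1$ decision variables. For a planar location problem with eleven objectives, \eqref{eq:old} guarantees accuracy $\eps$ only after $O(\eps^{-5})$ cuts, although there are just two variables. The existing proofs cannot use this fact. They pack points on a hypersurface of $\R^q$, which has dimension $q-1$ however small the decision space is. We show that the algorithm does benefit from it, and needs only $O(\eps^{-1})$ cuts in this example.

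\medskip
\noindent\emph{Main result} (Theorems~\ref{thm:main} and~\ref{thm:lower}). \textit{In every norm, the norm-minimization algorithm satisfies $\delta_H(P_k,A)=O(k^{-2/d})$, where $d\le\min\{n,q-1\}$ is the effective dimension of Definition~\ref{def:dim} and $n$ is the number of variables. If $d=0$, it reaches $A$ in finitely many steps. For a strongly convex semialgebraic problem with a Pareto front of positive dimension, $d$ equals that dimension and the error is $\Theta(k^{-2/d})$.}
\medskip

The algorithm is unchanged and is not told $d$. The bound is strictly stronger than \eqref{eq:old} whenever $d<q-1$, and has the same exponent when $d=q-1$.

\subsection{Related Work}

Objective-space cutting methods go back to Benson \cite{Benson}; see \cite{LRU} for the convex case. Besides \cite{AUU24,Alp}, the rate \eqref{eq:old} has been obtained for inner-product norms and regularized adaptive metrics \cite{Aadapt}, and for batch cutting \cite{Abatch}. Lammel and K\"ufer \cite{LK} analyze the rate of sandwiching methods. The case of a general norm is posed as a problem in \cite{AUU24,Alp}.

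For arbitrary convex bodies, the order $k^{-2/(q-1)}$ comes from Dudley \cite{Dudley} and Bronshtein and Ivanov \cite{BI}. Kamenev \cite{Kamenev} attained it by adaptive methods; see also \cite[Chapter~8]{Lotov}. Arya, da Fonseca and Mount \cite{AFM} refined Dudley's bound by pairing regions of a body with regions of its polar and applying a lower bound on the volume product. Lemma~\ref{lem:one} adapts their idea.

Two earlier observations point towards a smaller dimension. First, when the order is componentwise, Helly's theorem reduces membership in the upper image to subproblems with $n+1$ objectives; see Ehrgott and Nickel \cite{EN} for reductions of this type. This gives small approximating polyhedra, but it does not control the algorithm, whose cuts may involve all objectives. Second, Pirani \cite{Pirani} bounds the number of gradient cuts for a single $C^2$ convex function by $O(\eps^{-r/2})$, where $r$ is the dimension of the span of its Hessian ranges. This is the closest dimension-sensitive result we know. It uses a Hessian bound, which is not available under our hypotheses.

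Our decomposition of supporting functions along a lift is in the spirit of Gouveia, Parrilo and Thomas \cite{GPT}. For semialgebraic fronts we use the Yomdin--Gromov parametrization in the form given by Pila and Wilkie \cite{PW}.

\subsection{Contributions}

\begin{enumerate}[label=(\arabic*)]
\item Theorem~\ref{thm:main} replaces $q-1$ in \eqref{eq:old} by $d$. The norm enters the bound only through the diameter of $A$.
\item Theorem~\ref{thm:lower} shows that, on each strongly convex semialgebraic problem, no sequence of outer polytopes has a better order. Every value $1\le d\le\min\{n,q-1\}$ occurs.
\item Lemma~\ref{lem:many} is a packing bound for several bounded convex functions on a common domain, whose slopes may be unbounded at different rates. Its exponent is independent of the number of functions.
\item Corollary~\ref{cor:solves} gives a variant that certifies accuracy $\eps$ with $O(\eps^{-d/2})$ scalar subproblems in total.
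\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} defines the algorithm and the effective dimension. The packing estimates occupy Section~\ref{sec:lemmas}, and the two theorems follow in Section~\ref{sec:main}. Section~\ref{sec:alg} counts subproblems, Section~\ref{sec:tests} works out examples, and Section~\ref{sec:conclusion} lists remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Convex Vector Optimization}

Let $q\ge2$. The problem is to minimize $\Gamma(x)$ over $x\in X$ in the order induced by a cone $C$.

\begin{assumption}[Standing hypotheses]\label{ass}
The cone $C=\{y\in\R^q:\ip{a_l}{y}\ge0,\ l=1,\dots,m\}$ is polyhedral, solid and pointed. The set $X\subset\R^n$ is nonempty, compact and convex. The map $\Gamma:X\to\R^q$ is continuous and $C$-convex, that is, each $\ip{a_l}{\Gamma(\cdot)}$ is convex.
\end{assumption}

The upper image is $\cP:=\Gamma(X)+C$. We use the slice of \cite{AUU24,Alp,Aadapt}. Fix $\bar w$ in the interior of the dual cone of $C$ and $\gamma>\max_X\ip{\bar w}{\Gamma(\cdot)}$, and put
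\[
S:=\{y:\ip{\bar w}{y}\le\gamma\},\qquad A:=\cP\cap S .
\]
Then $A$ is compact and convex, with nonempty interior. The \emph{Pareto front} is
\[
E:=\{y\in\Gamma(X):(y-C)\cap\Gamma(X)=\{y\}\}.
\]
It lies on the boundary of $A$. Moreover $\cP=E+C$, because for $y\in\cP$ any minimizer of $\ip{\bar w}{\cdot}$ over $(y-C)\cap\Gamma(X)$ belongs to $E$.

\subsection{Norms and Cuts}

Let $\|\cdot\|$ be any norm on $\R^q$, with dual norm $\|\cdot\|_*$. The distance $\dist$, the Hausdorff distance $\delta_H$ and the diameter $\Delta$ of $A$ refer to this norm. Let $v\notin A$ and let $y$ be a nearest point of $A$. Separating $A$ from the open ball of radius $\dist(v,A)$ about $v$ gives a vector $w$ with
\begin{equation}\label{eq:cut}
\|w\|_*=1,\qquad \ip{w}{y-v}=\|y-v\|=\dist(v,A),\qquad \ip{w}{y'-y}\ge0\quad(y'\in A).
\end{equation}

The \emph{norm-minimization algorithm} starts from a polytope $P_0\supseteq A$. At step $k$ it takes a vertex $v_k$ of $P_k$ farthest from $A$. By convexity of the distance, $\dist(v_k,A)=\delta_H(P_k,A)$. If this number is zero, we put $P_{k+1}:=P_k$. Otherwise the algorithm takes $y_k,w_k$ as in \eqref{eq:cut} and sets
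\begin{equation}\label{eq:update}
P_{k+1}:=P_k\cap\{y:\ip{w_k}{y-y_k}\ge0\}.
\end{equation}
All ties may be broken arbitrarily. For $\ell_p$ with $1<p<\infty$, the vector $w_k$ is the gradient of the norm at $y_k-v_k$, so this is the algorithm of \cite{Alp}.

For a nonempty bounded convex set $K$, define the width in direction $\xi$ and its unit ball by
\[
|\xi|_K:=\sup_{u,u'\in K}\ip{\xi}{u-u'},\qquad B_K:=\{\xi:|\xi|_K\le1\}.
\]

\begin{definition}[Support pairs]
A \emph{support pair} is a pair $(w,y)$ such that $|w|_A\le1$ and $y$ minimizes $\ip{w}{\cdot}$ over $A$. A family of support pairs $(w_j,y_j)$ is \emph{$\eps$-separated} if
\[
\ip{w_i}{y_j-y_i}+\ip{w_j}{y_i-y_j}\ge\eps\qquad(i\ne j).
\]
Note that both summands are nonnegative.
\end{definition}

\subsection{Effective Dimension}

\begin{definition}[Lifts]
A \emph{lift of order $r\ge0$} of $A$ consists of a bounded convex set $K\subseteq\R^r$, any finite number $m\ge1$ of bounded convex functions $f_l:K\to\R$, and a polyhedron $\Pi\subseteq\R^r\times\R^m\times\R^q$, such that $A$ is the projection to the $y$-coordinates of
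\begin{equation}\label{eq:Z}
Z:=\{(u,t,y)\in\Pi:\ u\in K,\ t_l\ge f_l(u)\text{ for all }l\}.
\end{equation}
We write $\nu$ for the least order of a lift of $A$.
\end{definition}

\begin{proposition}[Bounds on the order]\label{prop:nu}
We have $\nu\le\min\{n,q-1\}$. Moreover, $\nu\le r$ if
\[
X=\{x\in Q:Ux\in K\},\qquad \Gamma(x)=G(Ux)+\Gamma_0(x),
\]
where $Q$ is a polyhedron, $U:\R^n\to\R^r$ is linear, $K$ is compact and convex, $G:K\to\R^q$ is continuous and $C$-convex, and each $\ip{a_l}{\Gamma_0(\cdot)}$ is a maximum of finitely many affine functions.
\end{proposition}

\begin{proof}
For the second claim, take $f_l=\ip{a_l}{G(\cdot)}$. Let $\Pi$ be obtained by projecting out $x$ from the polyhedron
\[
\{(u,t,y,x):\ x\in Q,\ Ux=u,\ y\in S,\ t_l+\ip{a_l}{\Gamma_0(x)}\le\ip{a_l}{y}\text{ for all }l\}.
\]
The case $U=\mathrm{id}$, $Q=\R^n$, $\Gamma_0=0$ gives $\nu\le n$.

For $\nu\le q-1$, let $K$ be the projection of $A$ to the first $q-1$ coordinates. Take $f_1(u)=\min\{s:(u,s)\in A\}$, $f_2(u)=-\max\{s:(u,s)\in A\}$ and $\Pi=\{y=(u,t_1),\ t_2=-t_1\}$.
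\end{proof}

Below, \emph{definable} means definable in an o-minimal expansion of the real field \cite{vdD}. The reader may substitute ``semialgebraic''; the general notion also allows exponentials and logarithms. If the graph of $\Gamma$ is definable, then so is $E$.

\begin{definition}[Effective dimension]\label{def:dim}
Put $d:=\min\{\nu,\dim E\}$ if $E$ is definable, and $d:=\nu$ otherwise.
\end{definition}

\subsection{Standard Tools}

We use the following published results.

\begin{enumerate}[label=(T\arabic*)]
\item\label{T:sum} \emph{Sum rule for normal cones} \cite[Corollary~23.8.1]{Rock}. Let $\Pi$ be a polyhedron and let $\Omega_1,\dots,\Omega_m$ be convex, with $\Pi\cap\bigcap_l\inte\Omega_l\ne\emptyset$. Suppose that an affine function $\psi$ is nonnegative on $\Pi\cap\bigcap_l\Omega_l$ and vanishes at a point $z$ of this set. Then $\psi=\psi_0+\dots+\psi_m$, where the $\psi_l$ are affine and vanish at $z$, $\psi_0\ge0$ on $\Pi$, and $\psi_l\ge0$ on $\Omega_l$ for $l\ge1$. In particular, $\psi_0$ vanishes on the smallest face of $\Pi$ containing $z$.

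\item\label{T:centroid} \emph{Minkowski's centroid inequality} \cite[Section~2.3]{Schneider}. If $K\subset\R^r$ is bounded and convex with nonempty interior and centroid $\bar u$, then $\sup_{u\in K}\ip{\xi}{u-\bar u}\ge|\xi|_K/(r+1)$ for all $\xi$.

\item\label{T:param} \emph{Smooth parametrization} \cite[Theorem~2.3]{PW}. A bounded definable set of dimension $r$ is the union of the images of finitely many $C^2$ maps on $(0,1)^r$ with bounded derivatives up to order two.

\item\label{T:dim} \emph{Dimension} \cite[Chapter~4]{vdD}. Definable maps do not increase dimension. A definable set of dimension at least $r$ has a coordinate projection to $\R^r$ with nonempty interior.
\end{enumerate}

\section{Geometric Lemmas}\label{sec:lemmas}

The goal of this section is to show that an $\eps$-separated family has $O(\eps^{-d/2})$ members. We first prove packing bounds for convex functions on $\R^r$ and then transfer them to $A$. In Lemmas~\ref{lem:product}--\ref{lem:many}, $r\ge1$ and $K\subset\R^r$ is bounded and convex with nonempty interior. It need not be closed.

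We begin with a crude form of the classical volume product inequalities.

\begin{lemma}[Volume product]\label{lem:product}
We have $(r!)^{-2}\le\vol(K)\vol(B_K)\le4^r$.
\end{lemma}

\begin{proof}
The product is unchanged by taking the closure of $K$ and by invertible affine maps. We may therefore assume that a simplex of largest volume in $K$ has the origin and the standard basis vectors as its vertices. Maximality gives $K\subseteq[-1,1]^r$. Hence $1/r!\le\vol K\le2^r$ and $\|\xi\|_\infty\le|\xi|_K\le2\|\xi\|_1$. The last two inequalities give $1/r!\le\vol B_K\le2^r$.
\end{proof}

\begin{lemma}[Packing for one function]\label{lem:one}
Let $F:K\to\R$ be convex, $0<\eta\le M$ and $\tau>0$. For $(u_j,g_j)\in K\times\R^r$, $j=1,\dots,N$, put
\[
D_j(u):=F(u)-F(u_j)-\ip{g_j}{u-u_j},\qquad K_j:=\{u\in K:D_j(u)\le\eta\}.
\]
Assume that
\begin{enumerate}
\item $-\eta\le D_j\le M$ on $K$ and $|g_j|_K\le M$ for all $j$;
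\item $b_{ij}:=D_i(u_j)+D_j(u_i)\ge\eta$ for $i\ne j$;
\item $\vol\bigl(\bigcup_jK_j\bigr)\le\tau\vol K$.
\end{enumerate}
Then $N\le r!\,\tau^{1/2}(360M/\eta)^{r/2}$.
\end{lemma}

\begin{proof}
For $i\neq j$ we have $b_{ij}=\ip{g_j-g_i}{u_j-u_i}$ and $D_i(u_j)\le b_{ij}+\eta\le2b_{ij}$. Since $D_j$ is convex and $D_j(u_j)=0$,
\begin{equation}\label{eq:homothet}
u_j+(\eta/M)(K-u_j)\subseteq K_j .
\end{equation}
Thus $K_j$ is a bounded convex set with nonempty interior. Define
\[
V_j:=u_j+\tfrac19(K_j-u_j),\qquad W_j:=g_j+\tfrac{\eta}{5}B_{K_j}.
\]

\step{Step 1 (The sets $V_j$ are disjoint).}
For $u\in K_i$ and $j\ne i$,
\[
\ip{g_j-g_i}{u-u_i}=D_i(u)-D_j(u)+D_j(u_i)\le2\eta+2b_{ij}\le4b_{ij}.
\]
A point $u\in V_i\cap V_j$ would therefore satisfy
\[
b_{ij}=\ip{g_j-g_i}{u-u_i}+\ip{g_i-g_j}{u-u_j}\le\tfrac89b_{ij},
\]
which is impossible.

\step{Step 2 (The sets $W_j$ are disjoint).}
By convexity, $u_i+\frac{\eta}{2b_{ij}}(u_j-u_i)\in K_i$. Hence $\ip{g-g_i}{u_j-u_i}\le\frac25b_{ij}$ for $g\in W_i$. A point $g\in W_i\cap W_j$ would satisfy
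\[
b_{ij}=\ip{g-g_i}{u_j-u_i}+\ip{g-g_j}{u_i-u_j}\le\tfrac45b_{ij},
\]
which is again impossible.

\step{Step 3 (Volume comparison).}
We have $V_j\subseteq K_j$. By \eqref{eq:homothet}, $\eta B_{K_j}\subseteq MB_K$, so $W_j\subseteq2MB_K$. Apply Lemma~\ref{lem:product} to each $K_j$, then the Cauchy--Schwarz inequality, and then Lemma~\ref{lem:product} to $K$:
\[
\frac{N}{r!}\Bigl(\frac{\eta}{45}\Bigr)^{r/2}
\le\sum_j\sqrt{\vol V_j\,\vol W_j}
\le\sqrt{\tau\vol K\,(2M)^r\vol B_K}
\le\tau^{1/2}(8M)^{r/2}.\qedhere
\]
\end{proof}

In the next lemma each point carries its own weights for the functions. Sorting the weights by scale produces a number of classes that is polylogarithmic in $1/\eps$. No logarithm survives, because a small weight confines the sets $K_j$ to a thin boundary layer.

\begin{lemma}[Packing for several functions]\label{lem:many}
Let $f_1,\dots,f_m:K\to[0,1]$ be convex, let $0<\eps\le1$, and let $u_1,\dots,u_N\in K$. Suppose that $\omega_{jl}\ge0$ and $\xi_{jl}\in\R^r$ satisfy $\omega_{jl}+|\xi_{jl}|_K\le1$, and that
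\begin{equation}\label{eq:e}
e_{jl}(u):=\omega_{jl}\bigl(f_l(u)-f_l(u_j)\bigr)-\ip{\xi_{jl}}{u-u_j}\ge0\qquad(u\in K).
\end{equation}
Put $e_j:=\sum_le_{jl}$. If $e_i(u_j)+e_j(u_i)\ge\eps$ for all $i\ne j$, then $N\le c(r,m)\,\eps^{-r/2}$, where $c(r,m)$ depends only on $r$ and $m$.
\end{lemma}

\begin{proof}
Let $L$ be the least integer with $2^{-L}\le\eps/(8m)$. Then $L\ge3$ and $\eps<16m2^{-L}$.

\step{Step 1 (Labels).}
Multiplying a pair $(\xi_{jl},\omega_{jl})$ by a factor at least $1$ preserves \eqref{eq:e} and the separation hypothesis. Give each zero pair the label $*$. Scale every other pair so that $\omega_{jl}+|\xi_{jl}|_K=1$. If now $\omega_{jl}\le2^{-L}$, give it the label $L$. Otherwise scale it again, by a factor in $[1,2)$, so that $\omega_{jl}=2^{-s}$ with $s\in\{0,\dots,L-1\}$, and give it the label $s$.

After these changes $\omega_{jl}+|\xi_{jl}|_K\le2$, so $0\le e_{jl}\le2$. A pair with label $s\in\{1,\dots,L\}$ satisfies
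\begin{equation}\label{eq:steep}
\omega_{jl}\le2^{-s},\qquad|\xi_{jl}|_K\ge\tfrac12 .
\end{equation}

\step{Step 2 (Reduction to one function).}
Consider the class of indices $j$ with a given label vector $(s_1,\dots,s_m)$. Let $\sigma$ be its largest numerical entry, or $0$ if there is none. Set
\[
F:=\sum_{l:\ s_l\notin\{*,L\}}2^{-s_l}f_l,\qquad g_j:=\sum_{l=1}^m\xi_{jl}.
\]
The functions $D_j$ of Lemma~\ref{lem:one} satisfy $|D_j-e_j|\le m2^{-L}\le\eps/8$ on $K$. Hence hypotheses (i) and (ii) of that lemma hold on the class, with $\eta=\eps/2$ and $M=3m$.

\step{Step 3 (Boundary layer).}
Put $\lambda:=36(r+1)m2^{-\sigma}$. We claim that hypothesis (iii) holds with $\tau=r\lambda$. This is clear if $\lambda\ge1$. Suppose that $\lambda<1$. Then $\sigma\ge1$, and we choose $l$ with $s_l=\sigma$.

For $u\in K_j$ we have $e_{jl}(u)\le e_j(u)\le\eps$. Therefore, for all $u'\in K$,
\[
\ip{\xi_{jl}}{u'-u}=e_{jl}(u)-e_{jl}(u')+\omega_{jl}\bigl(f_l(u')-f_l(u)\bigr)\le\eps+2^{-\sigma}\le17m2^{-\sigma}.
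\]
On the other hand, let $\bar u$ be the centroid of $K$ and put $K':=\lambda\bar u+(1-\lambda)K\subseteq K$. By \ref{T:centroid} and \eqref{eq:steep}, each $u\in K'$ satisfies
\[
\sup_{u'\in K}\ip{\xi_{jl}}{u'-u}\ge\frac{\lambda}{2(r+1)}=18m2^{-\sigma}.
\]
So every $K_j$ in the class lies in $K\setminus K'$. This set has volume $(1-(1-\lambda)^r)\vol K\le r\lambda\vol K$, which proves the claim.

\step{Step 4 (Summation).}
At most $(\sigma+2)^m$ label vectors have a given value of $\sigma$. Applying Lemma~\ref{lem:one} to each class yields
\[
N\le r!\Bigl(\frac{2160\,m}{\eps}\Bigr)^{r/2}\sqrt{36r(r+1)m}\;\sum_{\sigma=0}^\infty(\sigma+2)^m2^{-\sigma/2},
\]
and the series converges.
\end{proof}

We now show that, up to a finite partition of $A$, the supporting functions of $A$ are sums of terms of the form \eqref{eq:e}.

\begin{lemma}[Decomposition of supporting functions]\label{lem:decomp}
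There exist a bounded convex set $K\subseteq\R^\nu$ with nonempty interior, convex functions $f_1,\dots,f_m:K\to[0,1]$, a number $\beta\ge1$, a map $y\mapsto u(y)$ from $A$ to $K$, and a finite partition of $A$ with the following property. For each support pair $(w,y)$ there are $\omega_l\ge0$ and $\xi_l\in\R^\nu$ with $\omega_l+|\xi_l|_K\le\beta$ such that the functions
\[
e_l(u'):=\omega_l\bigl(f_l(u')-f_l(u(y))\bigr)-\ip{\xi_l}{u'-u(y)}
\]
are nonnegative on $K$, and
\begin{equation}\label{eq:decomp}
\ip{w}{y'-y}=\sum_{l=1}^me_l(u(y'))\qquad\text{for all $y'$ in the same part as $y$.}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1 (A strictly feasible lift).}
Take a lift of order $\nu$, with the convex set $Z$ of \eqref{eq:Z}. Replace $K$ by the projection of $Z$ to the $u$-coordinates. This leaves $Z$ unchanged. The new $K$ has nonempty interior, since otherwise a parametrization of its affine hull would give a lift of smaller order.

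Suppose that $t_l=f_l(u)$ throughout $Z$ for some $l$. Since $Z$ is convex, $f_l$ is then the restriction to $K$ of an affine function $\tilde f_l$. Add the equation $t_l=\tilde f_l(u)$ to $\Pi$ and replace $f_l$ by $f_l-1$. Again $Z$ is unchanged. We may thus assume that each inequality $t_l\ge f_l(u)$ is strict somewhere on $Z$. After increasing affine changes of the coordinates $t_l$, we may also assume $0\le f_l\le1$.

For each $l$ pick a point of $Z$ where the $l$th inequality is strict, and pick one further point with $u\in\inte K$. Their average $z^\circ=(u^\circ,t^\circ,y^\circ)\in Z$ has $u^\circ\in\inte K$ and $t_l^\circ>f_l(u^\circ)$ for all $l$. Convex functions are continuous on $\inte K$. Hence a Euclidean ball of some radius $\rho>0$ about $z^\circ$ lies in each of the convex sets
\[
\Omega_l:=\{(u,t,y):u\in K,\ t_l\ge f_l(u)\}.
\]

\step{Step 2 (The partition).}
For each $y\in A$ fix a point $z(y)=(u(y),t(y),y)\in Z$. Classify $y$ by the smallest face of $\Pi$ containing $z(y)$ and by the set $\{l:t_l(y)=f_l(u(y))\}$. There are finitely many classes.

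\step{Step 3 (Multipliers).}
Let $(w,y)$ be a support pair, and write $z=z(y)=(u,t,y)$. Applying \ref{T:sum} at $z$ gives
\[
\ip{w}{y'-y}=\psi_0(z')+\sum_{l=1}^m\psi_l(z')\qquad\text{for all }z'=(u',t',y').
\]
The set $\Omega_l$ restricts only $u'$ and $t_l'$, and it is preserved when $t'_l$ increases. Hence
\[
\psi_l(z')=\omega_l(t'_l-t_l)-\ip{\xi_l}{u'-u}\qquad\text{with }\omega_l\ge0 .
\]
Taking $u'=u$ and $t'_l=f_l(u)$ shows that $\omega_lt_l=\omega_lf_l(u)$. Taking $t'_l=f_l(u')$ then shows that $e_l\ge0$ on $K$.

All summands are nonnegative at $z^\circ$, so $\psi_l(z^\circ)\le\ip{w}{y^\circ-y}\le1$. Since $\psi_l\ge0$ on the ball about $z^\circ$, we get $\|(\xi_l,\omega_l)\|_2\le1/\rho$. This gives a bound $\beta$ independent of $(w,y)$.

Finally, let $y'$ be in the class of $y$. Then $\psi_0(z(y'))=0$, and $t_l(y')=f_l(u(y'))$ whenever $\omega_l>0$. So $\psi_l(z(y'))=e_l(u(y'))$ for all $l\geq1$, which proves \eqref{eq:decomp}.
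\end{proof}

\begin{lemma}[Packing of support pairs]\label{lem:packing}
There is a constant $\kappa\ge1$, depending only on the problem and the slice, such that for each $\eps>0$ every $\eps$-separated family of support pairs has at most $\kappa\max\{1,\eps^{-d/2}\}$ members.
\end{lemma}

\begin{proof}
\emph{Case 1: $d=\nu$.}
It suffices to count the pairs whose points $y_j$ lie in one part of the partition of Lemma~\ref{lem:decomp}. If $\nu=0$, the right side of \eqref{eq:decomp} vanishes, so there is at most one such pair. If $\nu\ge1$, divide the multipliers by $\beta$ and apply Lemma~\ref{lem:many} with $u_j=u(y_j)$ and separation $\min\{1,\eps/\beta\}$.

\step{Case 2: $E$ is definable and $d=\dim E$.}
Parametrize $E$ as in \ref{T:param}. For each $y\in A$ fix a representation $y=\varphi(\theta)+c$, where $\varphi$ is one of the maps, $\theta\in(0,1)^d$ and $c\in C$. Classify $y$ by the map $\varphi$, the smallest face of $C$ containing $c$, and the smallest face of $S$ containing $y$. There are finitely many classes.

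Let $(w,y)$ be a support pair. By \ref{T:sum} for $S$ and $\cP$,
\[
\ip{w}{\cdot-y}=\psi_0+\ip{\zeta}{\cdot-y},
\]
where $\psi_0\ge0$ on $S$, $\psi_0(y)=0$, and $y$ minimizes $\ip{\zeta}{\cdot}$ over $\cP$. Fix a Euclidean ball in $A$, with center $y^\circ$ and radius $\rho$. Then
\[
\rho\|\zeta\|_2\le\ip{\zeta}{y^\circ-y}\le\ip{w}{y^\circ-y}\le1 .
\]
Minimality of $y$ implies that $\ip{\zeta}{\cdot}\ge0$ on $C$ and $\ip{\zeta}{c}=0$. Thus $\ip{\zeta}{\cdot}$ vanishes on the smallest face of $C$ containing $c$. Also, $\theta$ minimizes $\ip{\zeta}{\varphi(\cdot)}$ over the open cube, so it is a critical point. For $y'=\varphi(\theta')+c'$ in the class of $y$, Taylor's formula now gives
\[
\ip{w}{y'-y}=\ip{\zeta}{\varphi(\theta')-\varphi(\theta)}\le M\|\theta'-\theta\|_2^2,
\]
where $M>0$ depends only on $\rho$ and the parametrization.

Within one class, the parameters of an $\eps$-separated family are therefore at mutual distance at least $\sqrt{\eps/(2M)}$. The unit cube contains $O(\max\{1,\eps^{-d/2}\})$ such points.
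\end{proof}

\begin{lemma}[Counting cuts]\label{lem:cuts}
Put $k_0:=9^q\kappa$. Let $(v_j,y_j,w_j)$, $j=1,\dots,N$, satisfy \eqref{eq:cut}. Suppose that $\dist(v_j,A)\ge\eps>0$ for all $j$, and that $\ip{w_i}{v_j-y_i}\ge0$ for $i<j$. Then
\[
N\le k_0\max\{1,(2\Delta/\eps)^{d/2}\}.
\]
\end{lemma}

\begin{proof}
By comparison of volumes, the dual unit sphere has a $\frac14$-net with at most $9^q$ points. So the indices split into at most $9^q$ groups, within each of which $\|w_i-w_j\|_*\le\frac12$. For $i<j$ in one group,
\[
\ip{w_i}{y_j-y_i}\ge\ip{w_i}{y_j-v_j}\ge\ip{w_j}{y_j-v_j}-\tfrac12\|y_j-v_j\|\ge\tfrac{\eps}{2}.
\]
Since $|w_j|_A\le\Delta$, the pairs $(w_j/\Delta,y_j)$ in a group are $\eps/(2\Delta)$-separated support pairs. Now apply Lemma~\ref{lem:packing}.
\end{proof}

\section{Main Results}\label{sec:main}

\begin{theorem}[Rate in the effective dimension]\label{thm:main}
Under Assumption~\ref{ass}, there is a number $k_0$, depending only on the problem and the slice, such that the following holds for every norm on $\R^q$, every initial polytope $P_0\supseteq A$ and every run of the norm-minimization algorithm.
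\begin{enumerate}
\item If $d\ge1$, then
\begin{equation}\label{eq:main}
\delta_H(P_k,A)\le2\Delta\,(k_0/k)^{2/d}\qquad\text{for all }k\ge k_0 .
\end{equation}
\item If $d=0$, then $P_k=A$ for all $k\ge k_0$.
\end{enumerate}
In particular, $\delta_H(P_k,A)=O\bigl(k^{-2/\min\{n,\,q-1\}}\bigr)$ for every problem satisfying Assumption~\ref{ass}.
\end{theorem}

\begin{proof}
Take $k_0$ from Lemma~\ref{lem:cuts} and put $h_k:=\delta_H(P_k,A)$. Let $k\ge k_0$ and suppose that $h_k>0$. The polytopes are nested, so $\dist(v_j,A)=h_j\ge h_k$ for $j\le k$, and $v_j$ satisfies all earlier cuts. Lemma~\ref{lem:cuts} gives
\[
k+1\le k_0\max\{1,(2\Delta/h_k)^{d/2}\}.
\]
Since $k+1>k_0$, the maximum exceeds $1$. This is impossible if $d=0$, which proves (ii). If $d\ge1$, solving for $h_k$ gives \eqref{eq:main}. The last statement follows from Proposition~\ref{prop:nu}.
\end{proof}

\begin{remark}[Dependence on the norm]
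The number $k_0$ is the same for all norms, including $\ell_1$ and $\ell_\infty$. Since $\|\cdot\|_p\le\|\cdot\|_1$, one constant serves for all $p\in[1,\infty]$. We have not optimized $k_0$, and our value is at least $9^q$.
\end{remark}

\begin{remark}[Vertex selection]
Lemma~\ref{lem:cuts} does not require the farthest vertex. Any rule that cuts at a current vertex of distance greater than $\eps$, as long as one exists, stops after $O(\eps^{-d/2})$ cuts.
\end{remark}

Call $\Gamma$ \emph{strongly $C$-convex} if $x\mapsto\Gamma(x)-\|x\|_2^2\,c^\circ$ is $C$-convex for some $c^\circ\in\inte C$. For $C=\R^q_+$, this says that each objective is strongly convex.

\begin{theorem}[Exact rate]\label{thm:lower}
In addition to Assumption~\ref{ass}, suppose that $\Gamma$ is strongly $C$-convex with definable graph, and that $r:=\dim E\ge1$. For each norm there is $c>0$ such that every polytope $Q\supseteq A$ with at most $k$ facets satisfies
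\[
\delta_H(Q,A)\ge c\,k^{-2/r}.
\]
Consequently $d=\dim E$, and every run of the algorithm satisfies $\delta_H(P_k,A)=\Theta(k^{-2/d})$.
\end{theorem}

\begin{proof}
Let $B$ be the closed unit ball of the norm.

\step{Step 1 (Depth of midpoints).}
For $x,x'\in X$ put $\bar y:=\frac12(\Gamma(x)+\Gamma(x'))$. Strong convexity gives
\[
\bar y\in\Gamma\bigl(\tfrac{x+x'}2\bigr)+\tfrac14\|x-x'\|_2^2\,c^\circ+C .
\]
Choose $a>0$ with $c^\circ+aB\subseteq C$ and $\conv\Gamma(X)+aB\subseteq S$. Then $\bar y+\frac a4\|x-x'\|_2^2B\subseteq\cP$ and $\bar y+aB\subseteq S$. Since $X$ is bounded, there is $\mu>0$, independent of $x$ and $x'$, such that
\begin{equation}\label{eq:depth}
\bar y+\mu\|x-x'\|_2^2\,B\subseteq A .
\end{equation}

\step{Step 2 (Covering by facets).}
Write $Q=\{y:s_i(y)\ge0\text{ for all }i\}$ with at most $k$ affine functions $s_i$ whose linear parts have dual norm $1$. Fix $\eps>\delta_H(Q,A)$, and put
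\[
X^*:=\Gamma^{-1}(E),\qquad X_i:=\{x\in X^*:s_i(\Gamma(x))<\eps\}.
\]
Let $x\in X^*$. The boundary point $\Gamma(x)$ minimizes some $\ip{w}{\cdot}$ over $A$ with $\|w\|_*=1$. Choose $z$ with $\ip wz=\|z\|=1$. The point $\Gamma(x)-\eps z$ has distance $\eps$ from $A$, so it lies outside $Q$. Some $s_i$ is negative there, and then $x\in X_i$. Thus the sets $X_i$ cover $X^*$.

If $x,x'\in X_i$, then \eqref{eq:depth} and $A\subseteq Q$ give $\mu\|x-x'\|_2^2\le s_i(\bar y)<\eps$. So each $X_i$ has Euclidean diameter at most $\sqrt{\eps/\mu}$.

\step{Step 3 (Volume comparison).}
The definable map $\Gamma$ sends $X^*$ onto $E$. By \ref{T:dim}, some coordinate projection of $X^*$ to $\R^r$ contains a ball, of volume $V>0$ say. The projection of each $X_i$ lies in a cube of side $\sqrt{\eps/\mu}$. Hence $V\le k(\eps/\mu)^{r/2}$. Letting $\eps\downarrow\delta_H(Q,A)$ gives the lower bound with $c=\mu V^{2/r}$.

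The polytope $P_k$ has at most $k+O(1)$ facets. Comparing the lower bound with Theorem~\ref{thm:main} shows that $d\ge r$, while $d\le r$ by definition. The two bounds therefore have the same order.
\end{proof}

\section{Algorithm and Implementation}\label{sec:alg}

Theorem~\ref{thm:main}, like \eqref{eq:old}, counts cuts. Finding the farthest vertex requires one convex program for each new vertex, so the number of subproblems can be larger. To avoid this, one can select the vertex by its distance to an inner approximation, as proposed by D\"orfler, L\"ohne, Schneider and Wei{\ss}ing \cite{DLSW}. Algorithm~\ref{alg} does so and alternates between the two kinds of update familiar from sandwiching methods.

\begin{algorithm}[ht]
\caption{Norm minimization with an inner certificate}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a polytope $P_0\supseteq A$, a singleton $I_0\subset A$, a tolerance $\eps>0$.
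\For{$k=0,1,2,\dots$}
\State Take a vertex $v_k$ of $P_k$ farthest from $I_k$ and put $\hat h_k:=\dist(v_k,I_k)$.
\State If $\hat h_k\le\eps$, \textbf{return} $I_k$ and $P_k$.
\State Compute a point $y_k\in A$ nearest to $v_k$.\label{line:proj}
\If{$\|y_k-v_k\|\ge\hat h_k/2$}
\State Cut as in \eqref{eq:update}, and put $I_{k+1}:=I_k$.
\Else
\State Take $\hat w_k$ with $\|\hat w_k\|_*=1$ and $\ip{\hat w_k}{y-v_k}\ge\hat h_k$ for all $y\in I_k$.
\State Compute a minimizer $\hat y_k$ of $\ip{\hat w_k}{\cdot}$ over $A$.\label{line:lin}
\State Put $I_{k+1}:=\conv(I_k\cup\{\hat y_k\})$ and $P_{k+1}:=P_k$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The vector $\hat w_k$ exists by \eqref{eq:cut} applied to $I_k$. The cut normal $w_k$ is a dual solution of the program in line~\ref{line:proj}. Only lines~\ref{line:proj} and~\ref{line:lin} involve $\Gamma$ and $X$, and these are the subproblems we count. The other operations, including vertex enumeration, act on explicitly known polytopes.

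\begin{corollary}[Number of subproblems]\label{cor:solves}
Algorithm~\ref{alg} solves at most $3k_0\max\{1,(4\Delta/\eps)^{d/2}\}$ subproblems. It returns polytopes $I_k\subseteq A\subseteq P_k$ with $\delta_H(I_k,P_k)\le\eps$.
\end{corollary}

\begin{proof}
Each cut is made at a vertex of distance at least $\eps/2$ from $A$. By Lemma~\ref{lem:cuts}, there are at most $k_0\max\{1,(4\Delta/\eps)^{d/2}\}$ cutting iterations, and each uses one subproblem.

Let $i<j$ be two iterations that enlarge the inner polytope. Then $\hat y_i\in I_j$ and $\ip{\hat w_j}{\hat y_j}\le\ip{\hat w_j}{y_j}$, so
\[
\ip{\hat w_j}{\hat y_i-\hat y_j}\ge\ip{\hat w_j}{\hat y_i-v_j}-\ip{\hat w_j}{y_j-v_j}\ge\hat h_j-\tfrac12\hat h_j\ge\tfrac\eps2 .
\]
Lemma~\ref{lem:packing}, applied to the pairs $(\hat w_j/\Delta,\hat y_j)$, bounds the number of these iterations by $\kappa\max\{1,(2\Delta/\eps)^{d/2}\}$. Each uses two subproblems. Hence the algorithm stops within the stated count, and at that point $\delta_H(I_k,P_k)=\hat h_k\le\eps$.
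\end{proof}

For the problems of Theorem~\ref{thm:lower}, this order is optimal among methods that add a bounded number of halfspaces per subproblem.

\section{Test Problems}\label{sec:tests}

The rates in this section follow from the theorems; we report no numerical experiments.

\subsection{Squared Distances}

Let $C=\R^q_+$, let $X\subset\R^n$ be a polytope containing points $x^1,\dots,x^q$, and put $\Gamma_l(x)=\|x-x^l\|_2^2$. This problem is semialgebraic and strongly $C$-convex.

For nonnegative weights $\omega_l$ with sum $1$, the function $\sum_l\omega_l\Gamma_l$ has the unique minimizer $\sum_l\omega_lx^l$. Unique minimizers of weighted sums are Pareto optimal, and every Pareto optimal point minimizes some weighted sum. Thus $\Gamma$ maps $\conv\{x^1,\dots,x^q\}$ bijectively onto $E$. If this convex hull has dimension $r\ge1$, Theorem~\ref{thm:lower} gives
\[
\delta_H(P_k,A)=\Theta(k^{-2/r})
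\]
in every norm. Each $r$ from $1$ to $\min\{n,q-1\}$ is possible. So the exponent $2/\min\{n,q-1\}$ is optimal for every pair $(n,q)$.

With $n=2$ and points that are not collinear, the error is $\Theta(k^{-1})$ for any number of objectives. For $q=3$ this covers Example~2 of \cite{Alp}. For $q=11$, the bound \eqref{eq:old} gives only $O(k^{-1/5})$.

\subsection{Few Nonlinear Variables}

Let $C=\R^q_+$ and let $X$ be a polytope. Suppose that $\Gamma_1(x)=\|Ux\|_2^2$ for an $r\times n$ matrix $U$, and that the other objectives are convex and piecewise linear. A portfolio problem with factor risk, expected loss and turnover is of this form. Proposition~\ref{prop:nu} gives $d\le r$, so the error is $O(k^{-2/r})$ however large $n$ and $q$ are. If the first objective is also piecewise linear, then $d=0$ and the algorithm recovers $A$ exactly.

\section{Conclusion}\label{sec:conclusion}

The norm-minimization algorithm converges at rate $O(k^{-2/d})$ with $d\le\min\{n,q-1\}$. Once $q$ exceeds $n+1$, further objectives affect the worst-case bound only through its constant. For strongly convex semialgebraic problems, the dimension of the Pareto front determines the exact order, and the algorithm matches the best outer polytopes up to a problem-dependent factor.

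We leave three questions.
\begin{enumerate}
\item For fixed $d$, how must $k_0$ grow with $q$? This determines how soon the improved rate becomes visible.
\item What is the exact rate without strong convexity? In that case Theorem~\ref{thm:main} gives only an upper bound.
\item Lemma~\ref{lem:decomp} uses exact complementarity. How accurately must the subproblems be solved for the rate to persist?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Alp} M. Alshahrani, Convergence rates for $\ell_p$ norm minimization in convex vector optimization, arXiv:2605.14324, 2026.

\bibitem{Aadapt} M. Alshahrani, Adaptive metrics for norm-minimization-based outer approximation in convex vector optimization, arXiv:2605.14320, 2026.

\bibitem{Abatch} M. Alshahrani, On parallel and batch-cutting strategies for norm-minimization-based convex vector optimization, arXiv:2606.05617, 2026.

\bibitem{AUU22} \c{C}. Ararat, F. Ulus and M. Umer, A norm minimization-based convex vector optimization algorithm, \emph{J. Optim. Theory Appl.} 194 (2022), 681--712.

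\bibitem{AUU24} \c{C}. Ararat, F. Ulus and M. Umer, Convergence analysis of a norm minimization-based convex vector optimization algorithm, \emph{SIAM J. Optim.} 34 (2024), 2700--2728.

\bibitem{AFM} S. Arya, G. D. da Fonseca and D. M. Mount, Optimal area-sensitive bounds for polytope approximation, arXiv:2306.15648, 2023.

\bibitem{Benson} H. P. Benson, An outer approximation algorithm for generating all efficient extreme points in the outcome set of a multiple objective linear programming problem, \emph{J. Global Optim.} 13 (1998), 1--24.

\bibitem{BI} E. M. Bronshtein and L. D. Ivanov, The approximation of convex sets by polyhedra, \emph{Siberian Math. J.} 16 (1975), 852--853.

\bibitem{DLSW} D. D\"orfler, A. L\"ohne, C. Schneider and B. Wei{\ss}ing, A Benson-type algorithm for bounded convex vector optimization problems with vertex selection, arXiv:2006.15600, 2020.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

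\bibitem{Dudley} R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, \emph{J. Approx. Theory} 10 (1974), 227--236.

\bibitem{EN} M. Ehrgott and S. Nickel, On the number of criteria needed to decide Pareto optimality, \emph{Math. Methods Oper. Res.} 55 (2002), 329--345.

\bibitem{GPT} J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, \emph{Math. Oper. Res.} 38 (2013), 248--264.

\bibitem{Kamenev} G. K. Kamenev, Efficient algorithms for approximation of nonsmooth convex bodies, \emph{Comput. Math. Math. Phys.} 39 (1999), 423--427.

\bibitem{LK} I. Lammel and K.-H. K\"ufer, The convergence rate of the Sandwiching algorithm for convex bounded multiobjective optimization, preprint, Optimization Online, 2023.

\bibitem{LRU} A. L\"ohne, B. Rudloff and F. Ulus, Primal and dual approximation algorithms for convex vector optimization problems, \emph{J. Global Optim.} 60 (2014), 713--736.

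\bibitem{Lotov} A. V. Lotov, V. A. Bushenkov and G. K. Kamenev, \emph{Interactive Decision Maps}, Springer, 2004.

\bibitem{PW} J. Pila and A. J. Wilkie, The rational points of a definable set, \emph{Duke Math. J.} 133 (2006), 591--616.

\bibitem{Pirani} F. M. Pirani, DC decompositions and cutting-plane approximation: geometry and complexity, arXiv:2609.28319, 2026.

\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2013.

\end{thebibliography}

\end{document}
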